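# A cube-root law for deterministic support detection in huberized support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract** The huberized support vector machine (HSVM) with an elastic net penalty often has a sparse solution. Two-stage methods exploit this by detecting the support and then solving a smaller problem. This paper asks how cheap the detection can be. We charge one unit for a product with the data matrix or its transpose, $1/m$ for reading a feature column, and nothing for computing with the answers. Let $s\ge3$ bound the support size, let $\delta\le1$ be the smoothing parameter, and let $\kappa\ge200/\delta$ bound the condition number. We show that, when there are enough features, every deterministic method has worst-case cost $\Omega\big(s(1+\kappa/(m+\ln\kappa))^{1/3}\big)$, even if it only has to discard half of the features safely. We then give a multi-stage proximal gradient method that finds the exact solution at cost $O\big(s(1+\kappa/m)^{1/3}\big)$, with no dependence on the dimensions or on any nondegeneracy margin. The bounds agree up to an absolute constant for $m\ge\ln\kappa$, and up to a factor $O((\ln\kappa)^{1/3})$ otherwise.

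**Keywords** Support vector machine · Huberized hinge loss · Elastic net · Support detection · Working set · Lower complexity bound

## 1 Introduction

Let $X\in\mathbb R^{n\times p}$ be a data matrix with rows $x_i^\top$, and let $y\in\{+1,-1\}^n$ be the labels. The binary-class HSVM is the problem

$$
\min_{b,w}\;F(b,w)\equiv f(b,w)+\lambda_1\|w\|_1+\frac{\lambda_2}{2}\|w\|^2+\frac{\lambda_3}{2}b^2, \tag{1}
$$

where $\lambda_1,\lambda_2,\lambda_3,\delta>0$ and

$$
f(b,w)=\frac1n\sum_{i=1}^n\phi\big(y_i(b+x_i^\top w)\big),\qquad
\phi(t)=\begin{cases}0,&t>1,\\ (1-t)^2/(2\delta),&1-\delta<t\le1,\\ 1-t-\delta/2,&t\le1-\delta.\end{cases}
$$

It has a unique solution $(b^*,w^*)$, with value $F^*$.

Xu, Akrotirianakis and Chakraborty [19] solve (1) by the proximal gradient (PG) method and speed it up in two stages. They run $T_1$ iterations on all features to detect a set $S$ that should contain $\operatorname{supp}(w^*)$. They then run $T_2$ iterations on the columns in $S$ only. The total work is of order

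$$
T_1np+T_2n|S|. \tag{2}
$$

They justify the first stage by a finite convergence lemma, and they observe that $T_1$ is small in their experiments.

Many changes to this scheme are conceivable. One can use another iteration in the first stage, accept a larger $S$, or alternate between the stages many times. In this paper we bound what any such deterministic change can achieve in terms of the sparsity and the condition number, and we give a method that attains the bound.

### 1.1 Related work

Finite identification of the support by PG was proved by Hale, Yin and Zhang [7], whose argument is the one used in [19]. Nutini, Schmidt and Hare [15] bound the identification time, and Ndiaye, Fercoq and Salmon [13] do so for safe screening with any convergent solver. These bounds involve the margin of strict complementarity and blow up as it vanishes. Working set methods such as [8, 5] alternate between full gradients and restricted problems, with guarantees stated for a target accuracy.

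Margin-free bounds are known for greedy selection in smooth minimization. Building on [18], Zhang [20] shows that orthogonal matching pursuit finds an $s$-sparse minimizer in $O(s\kappa\log\kappa)$ steps. Axiotis and Sviridenko [3] obtain supports of size $O(s\kappa)$. These results need only a restricted condition number, whereas we use the global one, but they are at least linear in it.

Cube roots are known in two neighboring problems. For minimization over an $\ell_1$-ball of a function that is smooth in the Euclidean norm, Guzmán and Nemirovski [6] proved that the error after $T$ queries can be of order $T^{-3}$. This rate was attained for quadratics by Ouyang [16], and in general up to logarithms by Martínez-Rubio et al. [12] and Loginov et al. [11]. For matrix games, Kornowski and Shamir [10] and Karmarkar, O'Carroll and Sidford [9] show that deterministic methods need $\tilde\Theta(\epsilon^{-2/3})$ matrix-vector products. These works concern approximate solutions. We are not aware of an earlier lower bound for support detection that multiplies the sparsity by a power of the condition number and allows both arbitrary products and column reads.

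Our proofs borrow several tools. The lower bound uses a chain of vectors chosen against the method, as in Nemirovski [14] and in [10]. It also uses bases of maximal volume [2], Maurey's sampling argument [17], and the determinant potential familiar from linear bandits [1]. The upper bound uses the accelerated PG method of Beck and Teboulle [4] and a recursion like those in [18, 20]. It lifts an extra ridge penalty from selected coordinates, an idea related to the adaptive regularization of [3].

### 1.2 Contributions

We count the number $T$ of products with $X$ or $X^\top$ and the number $R$ of columns read. For $s\ge3$, $\delta\le1$, $\kappa\ge200/\delta$ and large $p$, we show that a deterministic method which always discards half of the features safely must have

$$
T=\Omega(s)\qquad\text{and}\qquad T^2\,(R+T\ln\kappa)=\Omega(s^3\kappa). \tag{3}
$$

The hard instances are instances of (1) with balanced classes. The usual way of hiding a solution is to rotate it, but a rotation destroys sparsity and does not preserve the $\ell_1$-norm. Our main tool is a replacement for it (Lemma 1), which keeps a single coordinate hidden while the method makes dense queries and reads columns.

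We also give a multi-stage PG method. For every integer $\tau\ge1$, it solves (1) exactly with

$$
T=O(s\tau),\qquad R=O\big(s(1+\kappa/\tau^2)\big),
$$

provided that its subproblems on the stored columns are solved exactly. In particular, $O(s(1+\kappa)^{1/3})$ products and as many columns suffice, however degenerate the instance is.

### 1.3 Structure of the paper

Section 2 describes the access model and the method, and states the results. Section 3 constructs the hard training sets, and Section 4 concludes. The proofs are in the appendices.

## 2 Algorithm and complexity analysis

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. For an index set $S$, the vector $w_S$ agrees with $w$ on $S$ and is zero elsewhere. We write $e$ for the all-ones vector and $e_j$ for the $j$-th coordinate vector.

### 2.1 Overview of the access model

Let $\mathcal P(s,\kappa)$ be the class of instances of (1) with

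$$
|\operatorname{supp}(w^*)|\le s,\qquad \frac{\|X\|^2}{n\delta\lambda_2}\le\kappa .
$$

Since $\phi'$ is $(1/\delta)$-Lipschitz, $\nabla_wf$ is then $\kappa\lambda_2$-Lipschitz in $w$.

A method is given $n,p,y,\lambda_1,\lambda_2,\lambda_3,\delta,s,\kappa$ and $\|X\|_F$. It learns more about $X$ through two kinds of adaptive queries:

- a *product* $Xw$ or $X^\top v$, for a vector of its choice;
- a *read* of one column $Xe_j$.

All other computation is free and exact. For an integer $m\ge1$, the *cost* of $T$ products and $R$ reads is

$$
T+R/m. \tag{4}
$$

Up to constants, (2) is $np$ times (4), with $p/T_2$ in the role of $m$. We say that a method *screens* an instance if it returns a set $S\supseteq\operatorname{supp}(w^*)$ with $|S|\le p/2$. When $p\ge2s$, an exact solver screens.

The model contains the two-stage method of [19], whose step size is computed from $\|X\|_F$. It also contains PG with any extrapolation and backtracking, and working set methods with any number of stages. A full sweep of coordinate descent counts as $p$ reads.

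### 2.2 Multi-stage PG method for HSVM

The method keeps a set $S$ of columns that it has read and an iterate $(b,w)$, which may be dense. Let $\bar w=w_{S^c}$. Each stage treats $X\bar w$ as one more stored column and minimizes over all stored columns exactly. For $a$ supported in $S$ and $d$ supported in $S^c$, define

$$
\begin{aligned}
G(b,a,\beta;d)={}&f(b,a+\beta\bar w+d)+\lambda_1\big(\|a\|_1+\beta\|\bar w\|_1\big)\\
&+\frac{\lambda_2}{2}\|a\|^2+\lambda_2\|\beta\bar w+d\|^2+\frac{\lambda_3}{2}b^2,
\end{aligned}
$$

$$
\varphi(d)=\min_{b,\;a,\;0\le\beta\le1}G(b,a,\beta;d),\qquad \Phi(d)=\varphi(d)+\lambda_1\|d\|_1. \tag{5}
$$

The ridge penalty is doubled outside $S$ on purpose. This keeps the value away from $F^*$ as long as a relevant feature is missing from $S$.

**Proposition 1.** *Let $L=(\kappa+2)\lambda_2$. The function $\varphi$ is convex and differentiable, and for all $d,d'$ supported in $S^c$,*

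$$
\varphi(d')\le\varphi(d)+\langle\nabla\varphi(d),d'-d\rangle+\frac L2\|d'-d\|^2. \tag{6}
$$

*Once $X\bar w$ and the columns in $S$ are stored, $\nabla\varphi(d)$ can be computed with two products.*

Each stage takes $\tau$ accelerated PG steps on $\Phi$. This may be far too few to approach the minimizer. However, the auxiliary sequence $z^i$ of the accelerated method already carries information about the support. We will show that either the stage makes progress or a large entry of $z^\tau$ belongs to a missing feature.

Below, $\mathcal S_\nu(t)=\operatorname{sign}(t)\max(|t|-\nu,0)$ acts componentwise, and a column is read when its index enters $S$.

**Algorithm 1** (multi-stage PG method)

*Input:* $\kappa$ and an integer $\tau\ge1$.

*Initialization:* set $M=\lceil2(\kappa+2)/\tau^2\rceil$, $S=\emptyset$ and $(b,w)=(0,0)$. Let $\theta_0=0$ and $\theta_i=\frac12\big(1+\sqrt{1+4\theta_{i-1}^2}\big)$.

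*Repeat the following stage.*

1. Add to $S$ one index $j\notin S$ with the largest $|w_j|$. Then set $\bar w=w_{S^c}$ and compute $X\bar w$.
2. Set $d^0=z^0=0$. For $i=1,\dots,\tau$, let
$$
\begin{aligned}
\hat d&=(1-1/\theta_i)\,d^{i-1}+z^{i-1}/\theta_i,\\
d^i&=\mathcal S_{\lambda_1/L}\big(\hat d-\nabla\varphi(\hat d)/L\big),\\
z^i&=d^{i-1}+\theta_i(d^i-d^{i-1}).
\end{aligned}
$$
3. Let $(b,a,\beta)$ attain the minimum in (5) for $d=d^\tau$, and set $w=a+\beta\bar w+d^\tau$.
4. Add to $S$ the $M$ indices $j\notin S$ with the largest $|z^\tau_j|$, or all remaining indices if there are fewer.
5. Without changing $(b,w)$, find the minimizer of $F$ among points whose weights are supported in $S$. If $|\nabla_{w_j}f|\le\lambda_1$ there for all $j\notin S$, return this point.

### 2.3 Complexity results

Our main result is the following lower bound.

**Theorem 1.** *Let $0<\delta\le1$ and $\kappa\ge200/\delta$. Let $s\ge3$, $m\ge1$ and $p\ge16s^4(m+\kappa^{4/3})$ be integers. For every deterministic method there is an instance in $\mathcal P(s,\kappa)$, with these $p$ and $\delta$, on which the method either fails to screen or has cost greater than*

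$$
\frac{s}{300}\Big(1+\frac{\kappa}{m+\ln\kappa}\Big)^{1/3}.
$$

*The instance has $\lambda_2=\lambda_3=1$ and two classes of equal size. Its solution has exactly $s$ nonzero weights and satisfies strict complementarity.*

**Theorem 2.** *Let $s\ge1$ and $\kappa>0$. On every instance in $\mathcal P(s,\kappa)$, Algorithm 1 returns $(b^*,w^*)$ within $129s$ stages. Each stage uses at most $2\tau+3$ products and $M+1$ reads. For $\tau=\lceil(1+\kappa/m)^{1/3}\rceil$, the cost is $O\big(s(1+\kappa/m)^{1/3}\big)$.*

**Corollary 1.** *Fix $0<\delta\le1$, $s\ge3$ and $\kappa\ge200/\delta$. Consider deterministic methods on all instances in $\mathcal P(s,\kappa)$ with this $\delta$ and with $p\ge2s$.*

*(a) If $m\ge\ln\kappa$, the optimal worst-case costs of screening and of solving (1) exactly are both $\Theta\big(s(1+\kappa/m)^{1/3}\big)$. If $m<\ln\kappa$, this holds up to a factor $O((\ln\kappa)^{1/3})$.*

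*(b) If a method always screens with at most $T\ge1$ products and at most $R$ reads, then (3) holds.*

*All implied constants are absolute.*

Part (a) follows by comparing the theorems. For part (b), apply Theorem 1 with $m=\lfloor R/T\rfloor+1$, so that the cost is at most $2T$.

**Remark 1.** Take $R=0$. A deterministic first stage that uses $O(1)$ products per iteration needs $T_1=\Omega\big(s(\kappa/\ln\kappa)^{1/3}\big)$ iterations in the worst case. This holds for any step sizes and stopping rule, even if the second stage accepts $p/2$ features.

**Remark 2.** Theorem 2 also holds for the all-together multi-class HSVM of [19], with products that act on all classes at once. Each $w_j$ is then a row whose entries sum to zero, and $\mathcal S_{\lambda_1/L}$ is replaced by the constrained proximal map given in [19]. Rows are ranked by Euclidean norm. In the error terms of Appendix D, $\|u\|_1$ becomes the sum of the Euclidean norms of the rows. The test in step 5 becomes the optimality condition for the rows outside $S$. The proof is otherwise unchanged.

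## 3 Hard training sets

The data matrix is a chain of links, and each product uncovers one link. The chain is divided into blocks of $k$ links, and each block hides one relevant feature. Hiding a feature in this way requires vectors of squared norm about $k^2m$ and coefficients of size about $\sqrt k$. The condition number is therefore about $k^3m$, which explains the cube root.

### 3.1 Hiding one feature

For positive integers $k$ and $m$, put

$$
q=q(k)=m+\lceil100\ln(2k)\rceil,\qquad N=2kq .
$$

**Lemma 1.** *Let $H\ge1$ be an integer, let $J$ be a finite set with $|J|\ge3NH^3$, and let $W_0\subseteq\mathbb R^J$ be a subspace of dimension at most $H$. Suppose that we choose $h_1,\dots,h_k\in\mathbb R^J$ in turn. Between consecutive choices, an opponent names at most one vector and marks at most $m$ indices. Then we can ensure the following.*

*(a) Each $h_i$ is orthogonal to $W_0$, to $h_1,\dots,h_{i-1}$ and to the vectors named before it. It vanishes on the indices marked before it.*

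*(b) $\|h_i\|^2\le5k^2q$ for $i<k$, and $\|h_k\|^2\le5/4$.*

*(c) There is an index $j^*\in J$ at which every $h_i$ equals $1$. All other entries of $h_k$ have absolute value at most $1/2$.*

### 3.2 The data matrix

Fix $\delta,\kappa,s,m,p$ as in Theorem 1. Let $k$ be the largest positive integer with $1200k^3q(k)\le\kappa$, and let $k=1$ if there is none. Set

$$
H=(s-1)k,\qquad n=4H,\qquad P=4NH^3,\qquad \lambda_1=\frac14\sqrt{\frac{\delta}{n+p}},\qquad \lambda_2=\lambda_3=1 .
$$

Fix labels with $y^\top e=0$. We will take $X=\sqrt{n\delta}\,\operatorname{diag}(y)A$, so queries to $X$ are equivalent to queries to $A$. The method is told that $\|A\|_F^2=(H+1)\kappa$.

If $k=1$, then $k^4q=m+70$. Otherwise $k^4q\le\kappa^{4/3}$. In both cases $2sP\le16s^4k^4q\le p$. We set aside one feature $j_0$ and divide the others into blocks $J_1,\dots,J_{s-1}$. The first $s-2$ blocks have size $P$, so $|J_{s-1}|\ge p/2+P$.

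Link $t\in\{1,\dots,H\}$ belongs to block $l(t)=\lceil t/k\rceil$. Define

$$
\omega_l=2^{-l}\lambda_1\ \ (1\le l\le s-1),\qquad \rho_0=\frac{\sqrt\delta}{2},\qquad \rho_t=\frac{\omega_{l(t)}}{\sqrt k}\ \ (1\le t\le H).
$$

The $\omega_l$ will be the optimal weights, and the $\rho_t$ the coordinates of the optimal residual. Put $E_{H+1}=0$ and, for $1\le t\le H$,

$$
E_t=\sum_{i=t}^H\rho_i^2+3\sum_{l=l(t)}^{s-1}\omega_l^2,\qquad
\alpha_t=\frac{E_t}{\rho_{t-1}\,\omega_{l(t)}},\qquad
\beta_t=\frac{E_{t+1}+\rho_t^2}{\rho_t\,\omega_{l(t)}}. \tag{7}
$$

We have $E_{t+1}+\rho_t^2\le E_t\le\frac{16}3\omega_{l(t)}^2$ and $\rho_{t-1}\ge\rho_t$. Hence

$$
0<\alpha_t,\beta_t\le\tfrac{16}{3}\sqrt k. \tag{8}
$$

Let $\omega_0>0$ solve

$$
\omega_0(\omega_0+\lambda_1)=\frac12-\frac\delta4-E_1-\sum_{l=1}^{s-1}(\lambda_1-2\omega_l)\omega_l. \tag{9}
$$

The right side lies in $(0,\frac12)$, because $E_1\le\frac43\lambda_1^2$, the sum lies in $[0,\lambda_1^2]$, and $\lambda_1\le\frac18$. Define $c\in\mathbb R^p$ by

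$$
c_{j_0}=\lambda_1+\omega_0,\qquad c_j=\lambda_1-2\omega_l\quad(j\in J_l).
$$

Then $\|c\|^2\le(2^{-1/2}+\frac18)^2+p\lambda_1^2\le1$. Finally, let $v_0=e/\sqrt n$ and

$$
A_t=\frac{1}{\rho_0}v_0c^\top+\sum_{i=1}^t(\alpha_iv_{i-1}-\beta_iv_i)h_i^\top,\qquad 0\le t\le H. \tag{10}
$$

Only the links $(v_t,h_t)\in\mathbb R^n\times\mathbb R^p$, $t\ge1$, depend on the method.

### 3.3 Answering the queries

Call the vector in a product with $A$ a *right query*, and the vector in a product with $A^\top$ a *left query*. We create a new link just before answering each product, and just after answering every $m$-th read. When $t$ links exist, we answer with $A_t$.

The vector $v_t$ is a unit vector orthogonal to $y$, to $v_0,\dots,v_{t-1}$, and to all left queries so far, including the one about to be answered. These are at most $2H+1<n$ conditions.

The vectors $h_t$ of block $l$ come from Lemma 1 and are extended by zero. In the lemma, $J$ consists of the indices of $J_l$ that are unread when the first link of the block is created. The subspace $W_0$ is spanned by the restrictions to $J$ of the right queries answered by then. Later right queries and reads, restricted to $J$, are the opponent's moves. At most one product and $m$ reads are answered between consecutive links, as the lemma requires. We denote its index $j^*$ by $j_l$.

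We run the method until it halts or poses a query that would raise its cost above $(s-2)k$. Such a query is ignored. The number of links created is at most the cost, so block $s-1$ has not been started. Let $S$ be the output if the method has returned a set of size at most $p/2$, and let $S=\emptyset$ otherwise.

We now create the remaining links without further queries. In the last block we also remove $S$ from $J$, which ensures

$$
j_{s-1}\notin S. \tag{11}
$$

At most $H$ products and $mH\le NH^3$ reads were answered. Thus every block has $\dim W_0\le H$ and $|J|\ge P-mH\ge3NH^3$, and Lemma 1 applies.

The matrix $A$ is $A_H$ plus a padding term that fixes its Frobenius norm. Appendix C defines this term and shows that the solution of (1) is

$$
b^*=0,\qquad w^*=\sum_{l=0}^{s-1}\omega_le_{j_l}. \tag{12}
$$

## 4 Conclusions

Under the assumptions of Corollary 1 and for $m\ge\ln\kappa$, deterministic support detection for the HSVM has worst-case cost $\Theta\big(s(1+\kappa/m)^{1/3}\big)$. In this measure, discarding half of the features safely is as hard as solving the problem exactly. The optimal cost is attained by alternating short runs of accelerated PG with enlargements of the working set.

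The results have limits. For $m<\ln\kappa$ we have not closed the gap of order at most $(\ln\kappa)^{1/3}$. The lower bound does not cover randomized methods. Its instances have a small $\lambda_1$ and geometrically decreasing weights, so it concerns the exact support and does not rule out cheaper approximate solutions. The upper bound counts access to the data and does not include the arithmetic spent on the restricted problems.

## Appendix A: Proof of Proposition 1

The function $G$ is jointly convex, continuous and coercive in $(b,a)$. So the minimum in (5) is attained, and $\varphi$ is finite and convex. For fixed $(b,a,\beta)$, the gradient of $G$ in $d$ is Lipschitz with constant $\kappa\lambda_2+2\lambda_2=L$.

Let $(b,a,\beta)$ be optimal at $d$, and let $g=\nabla_dG(b,a,\beta;d)$. Then

$$
\varphi(d')\le G(b,a,\beta;d')\le\varphi(d)+\langle g,d'-d\rangle+\frac L2\|d'-d\|^2 .
$$

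This forces every subgradient of $\varphi$ at $d$ to equal $g$. Hence $\nabla\varphi(d)=g$, and (6) holds.

After the product $Xd$, the function $G(\cdot\,;d)$ is known and can be minimized without queries. One product with $X^\top$ then gives $g$. ∎

## Appendix B: Proof of Lemma 1

### Initial candidates

Every $J'\subseteq J$ contains a set $B'$ with $|B'|\le H$ such that

$$
x_j^2\le H\|x_{B'}\|^2\qquad(x\in W_0,\ j\in J').
$$

To see this, regard the coordinates in $J'$ as linear functionals on $W_0$, and choose among them a basis of their span with maximal volume. By Cramer's rule, each of the functionals is a combination of this basis with coefficients in $[-1,1]$. The Cauchy–Schwarz inequality gives the bound.

Starting with $J'=J$, remove such a set from $J'$, and do this $mk+NH^2$ times. At most $2NH^3$ indices are removed. Let $I_0$ consist of $N$ of the remaining indices.

At any moment, let $B$ be the set of unmarked indices in $J\setminus I_0$. The opponent marks at most $mk$ indices, so at least $NH^2$ of the removed sets lie in $B$. These sets are disjoint. Summing the inequality over them and over $j\in I_0$ gives

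$$
\|x_{I_0}\|^2\le\frac1H\|x_B\|^2\qquad(x\in W_0). \tag{13}
$$

### The strategy

We keep the unmarked indices divided into a set $I$ of candidates and a set $K$. Initially $I=I_0$ and $K=J\setminus I_0$. A marked index is removed from both sets. Let $W$ be the span of $W_0$, the vectors named so far, and the vectors $h_i$ chosen so far.

Before each choice we *prune* as follows. While some $x\in W$ has $\|x_I\|_\infty>\frac12\|x_K\|$, we move an index $j\in I$ with the largest $|x_j|$ to $K$. We call $x$ the *witness* of $j$. We show below that $|I|\ge q$ after pruning.

After pruning, for each $j\in I$ the map $x_K\mapsto x_j$ is well defined on $\{x_K:x\in W\}$ and has norm at most $\frac12$. Hence there is a vector $g_j$ supported in $K$ with

$$
\|g_j\|\le\tfrac12,\qquad e_j-g_j\perp W .
$$

For the last choice, take any $j^*\in I$ and set $h_k=e_{j^*}-g_{j^*}$.

For $i<k$, take a subset $Y\subseteq I$ of size $q$, and set

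$$
\gamma=e_I-\frac{|I|}{q}e_Y,\qquad h_i=\sum_{j\in I}\gamma_j(e_j-g_j),
$$

where $e_I$ and $e_Y$ are the indicator vectors of $I$ and $Y$. Then move $Y$ to $K$.

It remains to specify $Y$. For any choice, $\|\gamma\|^2=|I|^2/q-|I|\le N^2/q$. The vector $\sum_j\gamma_jg_j$ is $|I|$ times the difference between the means of the $g_j$ over $I$ and over $Y$. If $Y$ is uniformly random, this difference has mean square at most $1/(4q)$, since sampling without replacement has no larger variance than sampling with replacement. We choose $Y$ so that its squared norm is at most $1/(4q)$. The vectors $\gamma$ and $\sum_j\gamma_jg_j$ have disjoint supports, so

$$
\|h_i\|^2\le\frac{N^2}{q}+\frac{N^2}{4q}=5k^2q .
$$

Properties (a) and (b) now hold by construction. For $i<k$, the vector $h_i$ equals $1$ on $I\setminus Y$. The set $I$ only shrinks, so $h_i$ equals $1$ at $j^*$. Together with $\|g_{j^*}\|\le\frac12$, this gives (c).

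### The candidates do not run out

Consider the moment after any round of pruning. Let $D=\{j_1,\dots,j_a\}$ be the pruned indices that are still unmarked, listed in the order of pruning. Let $x^\nu\in W$ be the witness of $j_\nu$, scaled so that $x^\nu_{j_\nu}=1$.

When $j_\nu$ was selected, $K$ contained $B\cup\{j_1,\dots,j_{\nu-1}\}$, and $I$ contained $j_\nu,\dots,j_a$. Therefore

$$
\|x^\nu_B\|^2+\sum_{i<\nu}(x^\nu_{j_i})^2<4,\qquad \|x^\nu_D\|^2\le a+4. \tag{14}
$$

On the space $V=\{x_{B\cup D}:x\in W\}$, consider the positive definite forms

$$
Q_\nu(x)=\|x_B\|^2+\frac{\|x_D\|^2}{a+4}+\sum_{i\le\nu}x_{j_i}^2,\qquad 0\le\nu\le a .
$$

By (14), $Q_{\nu-1}(x^\nu)\le5$. The determinant formula for a rank-one update gives

$$
\frac{\det Q_\nu}{\det Q_{\nu-1}}=1+\max_{0\ne x\in V}\frac{x_{j_\nu}^2}{Q_{\nu-1}(x)}\ge\frac65 .
$$

On the other hand, $Q_a(x)=Q_0(x)+\|x_D\|^2$, so $Q_a\le(a+5)Q_0$ on $V$. By (13), $Q_a\le(1+1/H)Q_0$ on the image of $W_0$ in $V$. This image has dimension at most $H$ and codimension at most $2k$. The Courant–Fischer theorem, applied to the eigenvalues of $Q_a$ relative to $Q_0$, yields

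$$
(6/5)^a\le\frac{\det Q_a}{\det Q_0}\le(1+1/H)^H(a+5)^{2k}.
$$

Thus $\psi(a)\le0$, where $\psi(t)=t\ln(6/5)-1-2k\ln(t+5)$.

The function $\psi$ is convex, and $\psi(0)<0$. At $t_0=100k\ln(2k)$ we have $t_0+5\le105k^2\le(2k)^7$. Since $\ln(6/5)>0.18$, it follows that $\psi(t_0)\ge4k\ln(2k)-1>0$. Hence $a<100k\ln(2k)$.

An index that has left $I$ is marked, lies in $D$, or lies in an earlier set $Y$. Consequently

$$
|I|\ge N-mk-100k\ln(2k)-(k-1)q\ge q .
$$

This completes the proof. ∎

## Appendix C: Proof of Theorem 1

In this appendix $w^*$ denotes the vector in (12). We prove below that it is optimal.

### Consistency of the answers

Suppose that a query was answered with $A_t$. If it was a right query or a read, then Lemma 1(a) shows that its vector is orthogonal to $h_i$ for all $i>t$. If it was a left query, then it is orthogonal to $v_t,\dots,v_H$. In both cases, (10) shows that $A_H$ gives the same answer.

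### The norms

The $v_t$ are orthonormal. The $h_t$ are mutually orthogonal: this follows from Lemma 1(a) within a block, and from disjoint supports across blocks. By (8) and $\|c\|\le1$,

$$
\|A_H\|\le\frac2{\sqrt\delta}+\frac{32}{3}\sqrt k\,\max_t\|h_t\| .
$$

If $k=1$, Lemma 1(b) gives $\|A_H\|^2\le(2/\sqrt\delta+12)^2\le196/\delta\le\kappa$. If $k\ge2$, it gives

$$
\|A_H\|^2\le\Big(\frac2{\sqrt\delta}+24\sqrt{k^3q}\Big)^2\le\frac8\delta+1152k^3q\le\frac{\kappa}{25}+\frac{24\kappa}{25}=\kappa .
$$

Since $A_H$ has rank at most $H+1$, the number $\sigma^2=\kappa-\|A_H\|_F^2/(H+1)$ lies in $[0,\kappa]$. Choose two orthonormal families:

- $v'_0,\dots,v'_H\in\mathbb R^n$, orthogonal to all $v_t$ and all answered left queries;
- $h'_0,\dots,h'_H\in\mathbb R^p$, orthogonal to $c$, $w^*$, all $h_t$ and all answered right queries, and zero on the indices that were read.

They exist because $n\ge3H+2$ and $p\ge(m+3)H+3$. Set

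$$
A=A_H+\sigma\sum_{i=0}^Hv'_i\,{h'_i}^{\top}.
$$

The two summands have orthogonal row spaces and orthogonal column spaces. Hence $\|A\|^2\le\kappa$, and $\|A\|_F^2=(H+1)\kappa$ as announced. The padding changes none of the answers. Since the method is deterministic, its run on $A$ begins with the run of Section 3.3.

### The solution

Let $r=\sum_{t=0}^H\rho_tv_t$. The padding changes neither $Aw^*$ nor $A^\top r$. By Lemma 1(c), $\langle h_t,w^*\rangle=\omega_{l(t)}$.

By (7), the coefficient of $v_t$ in $Aw^*$ for $t\ge1$ is

$$
\frac{E_{t+1}}{\rho_t}-\frac{E_{t+1}+\rho_t^2}{\rho_t}=-\rho_t .
$$

By (9), the coefficient of $v_0$ is $(\langle c,w^*\rangle+E_1)/\rho_0=1/\sqrt\delta-\rho_0$. Thus $Aw^*=v_0/\sqrt\delta-r$, and the margins at $(0,w^*)$ are

$$
y_ix_i^\top w^*=1-\sqrt{n\delta}\;r_i .
$$

Each entry of $\rho_0v_0$ equals $\frac12\sqrt{\delta/n}$, and $\|r-\rho_0v_0\|\le\lambda_1\le\frac14\sqrt{\delta/n}$. So every margin lies in $[1-\frac34\delta,\,1-\frac14\delta]$, where $\phi'(t)=(t-1)/\delta$. It follows that

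$$
\nabla_wf(0,w^*)=-A^\top r,\qquad \nabla_bf(0,w^*)=-\frac{y^\top r}{\sqrt{n\delta}}=0 .
$$

By (7), $\alpha_t\rho_{t-1}-\beta_t\rho_t=(E_t-E_{t+1}-\rho_t^2)/\omega_{l(t)}$. This equals $3\omega_{l(t)}$ if $k$ divides $t$, and it is zero otherwise. Therefore

$$
A^\top r=c+3\sum_{l=1}^{s-1}\omega_lh_{lk}.
$$

For $0\le l\le s-1$, the entry at $j_l$ is $\lambda_1+\omega_l$. At any other $j\in J_l$, Lemma 1(c) places the entry in

$$
\big[\lambda_1-\tfrac72\omega_l,\ \lambda_1-\tfrac12\omega_l\big]\subset(-\lambda_1,\lambda_1).
$$

Hence $A^\top r-w^*\in\lambda_1\partial\|w^*\|_1$, with strict inequalities off the support. This proves that (12) solves (1) with strict complementarity, and that the instance lies in $\mathcal P(s,\kappa)$.

### The cost

By (11), the method either fails to screen this instance or has cost greater than $(s-2)k$.

The choice of $k$ gives $\kappa<1200(k+1)^3q(k+1)$. Since $2k+2\le\kappa$, we have $q(k+1)\le100(m+\ln\kappa)$. Using $k+1\le2k$, we obtain

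$$
1+\frac{\kappa}{m+\ln\kappa}\le1+960000\,k^3\le10^6k^3 .
$$

Together with $s-2\ge s/3$, this proves the theorem. ∎

## Appendix D: Proof of Theorem 2

The test in step 5 is the optimality condition of (1). It succeeds exactly when $S\supseteq\operatorname{supp}(w^*)$. If $w^*=0$, the method stops after one stage. We may therefore assume that $|\operatorname{supp}(w^*)|=s\ge1$.

### Progress in one stage

We use the standard estimate for accelerated PG, with an arbitrary comparison point.

**Lemma 2.** *In step 2, every $d$ supported in $S^c$ satisfies*

$$
\Phi(d^\tau)\le\Phi(d)+\frac{L}{\theta_\tau^2}\Big(\langle z^\tau,d\rangle-\frac12\|z^\tau\|^2\Big). \tag{15}
$$

*Moreover, $\theta_\tau\ge\tau/2$.*

*Proof.* By (6) and [4, Lemma 2.3], the PG step from $\hat d$ to $d^i$ satisfies

$$
\Phi(d^i)\le\Phi(x)+\frac L2\big(\|\hat d-x\|^2-\|d^i-x\|^2\big)
$$

for all $x$ supported in $S^c$. Take $x=(1-1/\theta_i)d^{i-1}+d/\theta_i$. Convexity of $\Phi$ and the identity $\theta_i^2-\theta_i=\theta_{i-1}^2$ give

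$$
\theta_i^2\big(\Phi(d^i)-\Phi(d)\big)\le\theta_{i-1}^2\big(\Phi(d^{i-1})-\Phi(d)\big)+\frac L2\big(\|z^{i-1}-d\|^2-\|z^i-d\|^2\big).
$$

Summing over $i$ proves (15). The last claim follows from $\theta_i\ge\theta_{i-1}+\frac12$. ∎

Between stages, define

$$
u=w^*_{S^c},\qquad \Psi=F(b,w)-F^*+\frac{\lambda_2}{2}\|w_{S^c}\|^2 .
$$

Strong convexity of $F$ in $w$ gives

$$
\Psi\ge\frac{\lambda_2}{2}\big(\|w_{S^c}-u\|^2+\|w_{S^c}\|^2\big)\ge\frac{\lambda_2}{4}\|u\|^2. \tag{16}
$$

Every stage starts with $u\ne0$. Call a stage *idle* if it adds no index of $\operatorname{supp}(w^*)$ to $S$.

**Lemma 3.** *Let $\Psi$ and $\Psi^+$ be the values before and after a stage. Then $\Psi^+\le\Psi$. If the stage is idle, then*

$$
\frac1{\Psi^+}\ge\frac1\Psi+\frac{1}{8\lambda_2\|u\|_1^2}. \tag{17}
$$

*Proof.* Let $S$ and $(b,w)$ be the values at the start of the stage, and let $S'$ be the set after step 1. The triangle inequality for the $\ell_1$-norm gives $\Psi^+\le\Phi(d^\tau)-F^*$. By (15) with $d=0$,

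$$
\Phi(d^\tau)\le\Phi(0)\le G(b,w_{S'},1;0)\le\Psi+F^* .
$$

This proves the first claim.

Suppose now that the stage is idle, so that $u$ does not change. Fix $\alpha\in[0,1]$. Step 4 has selected $M$ indices, none of them in $\operatorname{supp}(u)$. Hence $|z^\tau_j|\le\|z^\tau\|/\sqrt M$ on $\operatorname{supp}(u)$, and

$$
\langle z^\tau,\alpha u\rangle-\frac12\|z^\tau\|^2\le\frac{\alpha\|u\|_1\|z^\tau\|}{\sqrt M}-\frac12\|z^\tau\|^2\le\frac{\alpha^2\|u\|_1^2}{2M}.
$$

Since $M\tau^2\ge2(\kappa+2)$, Lemma 2 yields

$$
\Phi(d^\tau)\le\Phi(\alpha u)+\lambda_2\alpha^2\|u\|_1^2. \tag{18}
$$

To bound $\Phi(\alpha u)$, evaluate $G$ at $\beta=1-\alpha$, at $a=(1-\alpha)w_{S'}+\alpha w^*_{S'}$, and at the intercept $(1-\alpha)b+\alpha b^*$. By convexity,

$$
\Phi(\alpha u)\le(1-\alpha)F(b,w)+\alpha F^*+\frac{\lambda_2}{2}\|(1-\alpha)\bar w+\alpha u\|^2. \tag{19}
$$

Let $\xi$ be the absolute value of the entry selected in step 1. Then $\|\bar w\|_\infty\le\xi$ and $\|\bar w\|^2+\xi^2=\|w_{S^c}\|^2$. Therefore

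$$
\begin{aligned}
\|(1-\alpha)\bar w+\alpha u\|^2
&\le(1-\alpha)^2\|\bar w\|^2+2\alpha(1-\alpha)\xi\|u\|_1+\alpha^2\|u\|_1^2\\
&\le(1-\alpha)\|w_{S^c}\|^2+2\alpha^2\|u\|_1^2 .
\end{aligned}
$$

Combining this with (18) and (19), we obtain

$$
\Psi^+\le(1-\alpha)\Psi+C\alpha^2,\qquad C=2\lambda_2\|u\|_1^2 .
$$

Note that $\Psi^+>0$ by (16). If $\Psi\le2C$, take $\alpha=\Psi/(2C)$, which gives $\Psi^+\le\Psi(1-\Psi/(4C))$. If $\Psi>2C$, take $\alpha=1$, which gives $\Psi^+\le C$. In both cases $1/\Psi^+\ge1/\Psi+1/(4C)$, and this is (17). ∎

### Number of stages

The following inequality removes all dependence on the sizes of the nonzero weights.

**Lemma 4.** *Let $a_1,\dots,a_s>0$, $\ell_j=\sum_{i\le j}a_i$ and $U_j=\sum_{i\le j}a_i^2$, with $\ell_0=0$. Then*

$$
\sum_{j=1}^s\frac{\ell_j^2-\ell_{j-1}^2}{U_j}\le4s .
$$

*Proof.* Denote the $j$-th term by $\Delta_j$. Put $\pi_j=a_j^2/U_j$, $\eta_j=\ell_j^2/U_j$ and $\eta_0=0$. Since $\ell_{j-1}^2/U_j=(1-\pi_j)\eta_{j-1}$, we have

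$$
\Delta_j=\eta_j-\eta_{j-1}+\pi_j\eta_{j-1}.
$$

Expanding $\ell_j^2=(\ell_{j-1}+a_j)^2$ instead gives

$$
\Delta_j=\pi_j+2\sqrt{\pi_j\eta_{j-1}(1-\pi_j)}\le\pi_j+\tfrac12\pi_j\eta_{j-1}+2(1-\pi_j)\le2+\tfrac12\pi_j\eta_{j-1}.
$$

Subtracting the first relation from twice the second, we get $\Delta_j\le4-\eta_j+\eta_{j-1}$. Summing over $j$ proves the lemma. ∎

List the features of $\operatorname{supp}(w^*)$ in the reverse of the order in which they enter $S$. Break ties arbitrarily, and put first any that never enter. Let $a_1,\dots,a_s$ be the absolute values of their weights. While exactly $i$ of them are missing, $\|u\|_1=\ell_i$ and $\|u\|^2=U_i$. Let $n_i$ be the number of idle stages during that time.

As long as at least $j$ features are missing, (16) gives $1/\Psi\le4/(\lambda_2U_j)$. By Lemma 3, $1/\Psi$ never decreases, and it increases as in (17) during each idle stage. Hence every $n_i$ is finite, and

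$$
\sum_{i=j}^s\frac{n_i}{\ell_i^2}\le\frac{32}{U_j},\qquad j=1,\dots,s .
$$

Multiply the $j$-th inequality by $\ell_j^2-\ell_{j-1}^2$ and sum over $j$. By Lemma 4,

$$
\sum_{i=1}^sn_i\le32\sum_{j=1}^s\frac{\ell_j^2-\ell_{j-1}^2}{U_j}\le128s .
$$

At most $s$ stages are not idle, so there are at most $129s$ stages.

A stage uses $2\tau$ products in step 2 and one in each of steps 1, 3 and 5. It reads at most $M+1$ columns. For $\tau=\lceil(1+\kappa/m)^{1/3}\rceil$ we have $(\kappa+2)/m\le2\tau^3$, so $(M+1)/m\le4\tau+2$. Each stage then costs at most $6\tau+5$, which completes the proof. ∎

## References

1. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.
2. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.
3. K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.* 22, 2021.
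4. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.
5. S.-W. Cheng and M. T. Wong. A dynamic working set method for compressed sensing. arXiv:2505.09370, 2025.
6. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
7. E. T. Hale, W. Yin and Y. Zhang. Fixed-point continuation for $\ell_1$-minimization: methodology and convergence. *SIAM J. Optim.* 19, 2008.
8. T. B. Johnson and C. Guestrin. Blitz: a principled meta-algorithm for scaling sparse optimization. *ICML*, 2015.
9. I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
10. G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. *COLT*, 2025.
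11. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
12. D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
13. E. Ndiaye, O. Fercoq and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.
14. A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.
15. J. Nutini, M. Schmidt and W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optim. Lett.* 13, 2019.
16. Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. Preprint, 2026.
17. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
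18. S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20, 2010.
19. Y. Xu, I. Akrotirianakis and A. Chakraborty. Proximal gradient method for huberized support vector machine. *Pattern Anal. Appl.* 19, 2016. arXiv:1511.09159.
20. T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory* 57, 2011.
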